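\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A smoothness threshold between\\ Finsler and Riemannian contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finsler-Lyapunov functions cover both contraction in a norm and contraction in a Riemannian metric. This paper determines for which norms the first implies the second at the same rate, when the metric is continuous, uniformly equivalent to the norm, and free to depend on time and state. For smooth systems with bounded Jacobian, such a metric always exists on $t\geq 0$ if and only if the squared norm has a Lipschitz gradient. It always exists on the whole time axis if and only if the squared norm is also strongly convex. For $\ell^p$ norms in dimension at least two, these conditions read $2\leq p<\infty$ and $p=2$. The obstruction occurs already for a smooth autonomous system in $\R^3$ that is nonexpansive on a compact convex set.
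\end{abstract}

\section{Introduction}

Contraction analysis compares the solutions of a differential equation by measuring the length of infinitesimal displacements. Two ways of measuring are in common use. One is a Riemannian metric, which may depend on time and state \cite{LS}. The other is a fixed norm, whose decay is checked through the matrix measure of the Jacobian \cite{RBS}. Forni and Sepulchre \cite{FS} showed that both are instances of one Lyapunov theorem on the tangent bundle, and proposed Finsler geometry as the proper setting for the theory.

How much of that generality is needed? In \cite[Section VI-A]{FS} the two classical criteria are found to overlap only for quadratic norms. That comparison is made with time-invariant metrics, although both \cite{LS} and \cite{FS} allow time-varying ones. With time-varying metrics, converse theorems point in the opposite direction: under standard bounds on the vector field, every exponentially contracting system has a quadratic certificate \cite{LS,AJP,WD}. Those theorems give away part of the rate. They say nothing about nonexpansive systems, which have no rate to give away. Yet nonexpansion is the first conclusion of \cite[Theorem 1]{FS}, it underlies the invariance principle of that paper, and it is the natural property of many network models \cite{JCB}.

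The present paper asks whether a Finsler certificate can be replaced by a Riemannian one with no loss of rate. The answer is a sharp regularity threshold. For a complete vector field, a contracted Finsler structure can be replaced on $t\geq 0$ as soon as its square has, in a uniform sense, a Lipschitz gradient on each tangent space. Conversely, for \emph{every} norm without this property, there is a smooth system that contracts the norm and admits no such replacement. On the whole time axis, strong convexity is needed as well. Thus $\ell^4$ contraction is always Riemannian in forward time, whereas $\ell^1$, $\ell^\infty$ and $\ell^{1.99}$ contraction are not. The definition in \cite{FS} asks for one derivative only, and therefore contains structures on both sides of the threshold.

The mechanism is causality. Two solutions may stay arbitrarily close for an arbitrarily long time and then meet different linearized dynamics. A metric that is continuous in the state must take almost the same values along both, and so cannot anticipate what comes next. Its existence becomes a question of approximating nested convex bodies by nested ellipsoids, without knowledge of the future bodies.

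Sections \ref{sec:notation} and \ref{sec:def} fix the notation and the problem. The main theorems are stated in Section \ref{sec:main} and proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:lit} compares them with earlier work. Sections \ref{sec:aut} and \ref{sec:hor} carry the counterexample over to time-invariant systems and to consensus.

\section{Notation and preliminaries}\label{sec:notation}

All vector spaces are real and finite dimensional. Inequalities between norms or quadratic forms are pointwise, and convergence of norms is uniform convergence on compact sets. The dual of a norm $N$ is $N^*$. A norm is \emph{Euclidean} if its square is a quadratic form. Smooth functions and vector fields are of class $C^\infty$.

For $\kappa\geq 1$, a norm $N$ is \emph{$\kappa$-smooth} if
\begin{equation}\label{eq:smooth}
N(u+v)^2+N(u-v)^2\leq 2N(u)^2+2\kappa N(v)^2\qquad\forall u,v,
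\end{equation}
and \emph{$\kappa$-convex} if
\begin{equation}\label{eq:convex}
N(u+v)^2+N(u-v)^2\geq 2N(u)^2+2\kappa^{-1} N(v)^2\qquad\forall u,v.
\end{equation}
These are the usual notions of $2$-uniform smoothness and convexity \cite{BCL}. A norm is $\kappa$-smooth for some $\kappa$ exactly when $N^2$ has a Lipschitz gradient, and $\kappa$-convex for some $\kappa$ exactly when $N^2$ is strongly convex. Both properties pass to subspaces and to positive multiples. Taking Legendre transforms of both sides as functions of $(u,v)$ shows that $N$ is $\kappa$-smooth if and only if $N^*$ is $\kappa$-convex.

The matrix measure induced by $N$ is $\mu(A):=\lim_{h\to0^+}(\|I+hA\|-1)/h$, where $\|\cdot\|$ is the operator norm. It is subadditive and positively homogeneous, and satisfies $\mu(A)\leq\|A\|$ and $\mu(A+cI)=\mu(A)+c$. Along $\dot z=A(t)z+b(t)$, the right derivative of $N(z)$ is at most $\mu(A)N(z)+N(b)$ \cite{Cop}.

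\section{Finsler contraction and Riemannian substitutes}\label{sec:def}

Consider a $C^2$ vector field on a manifold $\M$ of dimension $n$, together with its variational equation. In coordinates,
\begin{equation}\label{eq:sys}
\dot x=f(t,x),\qquad \dot{\delta x}=J(t,x)\,\delta x,\qquad J:=\frac{\partial f}{\partial x}.
\end{equation}
Time ranges over $\T=\R_{\geq0}$ or $\T=\R$, and $\C\subseteq\M$ is forward invariant. When $\C$ is not mentioned, $\C=\M$.

By a \emph{Finsler structure} we mean a continuous function $F$ on $T\M$ that is a norm on each tangent space. The system \emph{contracts $F$ at rate $\lambda\geq0$ on $\C$} if $e^{\lambda t}F(x,\delta x)$ is nonincreasing along the solutions of \eqref{eq:sys} in $\C$. If $F$ is strictly convex and $C^1$ away from $\delta x=0$, this says that $V=F^2$ is a Finsler-Lyapunov function satisfying \cite[Theorem 1]{FS} with $\alpha(s)=2\lambda s$.

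\begin{definition}\label{def:sub}
Let \eqref{eq:sys} contract $F$ at rate $\lambda$ on $\C$. A \emph{Riemannian substitute} for $F$ on $\T$, with \emph{distortion} $\Lambda<\infty$, is a continuous function $W(t,x,\delta x)$, defined for $t\in\T$ and $x\in\C$ and quadratic in $\delta x$, such that
\begin{equation}\label{eq:bounds}
F(x,\delta x)^2\leq W(t,x,\delta x)\leq\Lambda^2F(x,\delta x)^2
\end{equation}
and $e^{2\lambda t}W$ is nonincreasing along the solutions of \eqref{eq:sys} in $\C$.
\end{definition}

For $W=\delta x^TM(t,x)\delta x$ of class $C^1$, the last condition is the inequality $\dot M+J^TM+MJ\leq-2\lambda M$ of \cite{LS}. The bounds \eqref{eq:bounds} are those of \cite[Definition 2]{FS}, up to normalization. They make the resulting stability estimate uniform in the initial time. Without them, any metric transported by the flow and rescaled by $e^{-2\lambda t}$ would qualify.

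\begin{remark}\label{rem:loss}
It is essential that the rate be kept. Let $F$ be a constant norm on $\R^n$, let $J$ be bounded, and take $\lambda'<\lambda$. For large $T$, the form $\int_t^{t+T}e^{2\lambda'(\tau-t)}|\delta x(\tau)|_2^2\,d\tau$ is, after scaling, a substitute at rate $\lambda'$. For $\lambda=0$ this classical construction gives a negative rate, and hence no stability.
\end{remark}

\section{A threshold theorem for Riemannian contraction}\label{sec:main}

Given a norm $N$ on $\R^n$, let $\Sy(N,\lambda)$ be the class of smooth $f:\R\times\R^n\to\R^n$ with bounded Jacobian such that $\mu(J(t,x))\leq-\lambda$ for all $(t,x)$. These systems contract $N$ at rate $\lambda$.

\begin{theorem}\label{thm:main}
Let $N$ be a norm on $\R^n$, $n\geq2$, and let $\lambda\geq0$. Every system in $\Sy(N,\lambda)$ has
\begin{itemize}
\item[(a)] a Riemannian substitute on $\R_{\geq0}$ if and only if $N^2$ has a Lipschitz gradient;
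\item[(b)] a Riemannian substitute on $\R$ if and only if $N^2$ has a Lipschitz gradient and is strongly convex;
\item[(c)] a time-invariant Riemannian substitute if and only if $N$ is Euclidean.
\end{itemize}
\end{theorem}

The two directions are quantitative. The positive one holds on manifolds. Set
\begin{equation}\label{eq:D}
D:=4\,(23\sqrt\kappa)^{\,n-1}.
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that every solution of \eqref{eq:sys} extends, forward and backward, to all of $\T$, and that \eqref{eq:sys} contracts $F$ at rate $\lambda$ on $\C$.
\begin{itemize}
\item[(a)] If $\T=\R_{\geq0}$ and $F(x,\cdot)$ is $\kappa$-smooth for every $x\in\M$, there is a Riemannian substitute with distortion $3D$.
\item[(b)] If $\T=\R$ and $F(x,\cdot)$ is $\kappa$-smooth and $\kappa$-convex for every $x\in\M$, there is one with distortion $3D^2$.
\end{itemize}
The substitute is $C^1$, and it is smooth if $f$ is smooth.
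\end{theorem}

\begin{theorem}\label{thm:lower}
For every norm $N$ on $\R^n$, $n\geq2$, and every $\lambda\geq0$, there is a system in $\Sy(N,\lambda)$ with the following properties.
\begin{itemize}
\item[(a)] If it has a Riemannian substitute on $\R_{\geq0}$ with distortion $\Lambda$, then $N$ is $\Lambda^2$-smooth.
\item[(b)] If it has one on $\R$ with distortion $\Lambda$, then $N$ is also $\Lambda^2$-convex.
\item[(c)] If it has a time-invariant one, then $N$ is Euclidean.
\end{itemize}
\end{theorem}

Theorem \ref{thm:main} follows, since a bounded Jacobian makes all solutions complete and the square of a Euclidean norm is its own substitute. We look at the standard norms before turning to the proofs.

\begin{example}\label{ex:lp}
Let $N$ be the $\ell^p$ norm on $\R^n$, $n\geq2$. For $2\leq p<\infty$ it is $(p-1)$-smooth \cite{BCL}. The constant is optimal, as seen from $u=(1,1,0,\dots)$ and $v=(\tau,-\tau,0,\dots)$ with $\tau\to0$. The choice $u=(1,0,\dots)$, $v=(0,\tau,0,\dots)$ violates \eqref{eq:smooth} for $p<2$ and \eqref{eq:convex} for $p>2$, whatever $\kappa$. Polyhedral norms, including $\ell^\infty$, are not differentiable on their unit sphere. Hence substitutes always exist on $\R_{\geq0}$ exactly for $2\leq p<\infty$, and on $\R$ exactly for $p=2$.

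In the plane, Theorems \ref{thm:upper} and \ref{thm:lower} match up to an absolute constant. If $\kappa$ is the best constant in \eqref{eq:smooth}, the worst-case optimal distortion on $\R_{\geq0}$ over $\Sy(N,\lambda)$ lies between $\sqrt\kappa$ and $276\sqrt\kappa$. For $\ell^p$ it grows like $\sqrt p$, although all these norms are within a factor $\sqrt2$ of the Euclidean norm.
\end{example}

\begin{remark}\label{rem:compact}
If $\C$ is compact, completeness is no restriction: multiply $f$ by a cutoff supported in a small neighborhood of $\C$, and take that neighborhood as $\M$. In particular, suppose that $F^2$ is $C^2$ away from $\delta x=0$, with positive definite Hessian in $\delta x$, as in classical Finsler geometry. Then contraction of $F$ on a compact set always has a Riemannian substitute on $\R$.
\end{remark}

\section{Construction of the Riemannian metric}\label{sec:upper}

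Pulled back along a solution, a contracted Finsler structure becomes a decreasing family of norms on one tangent space. We need to follow this family by decreasing quadratic forms, each depending on a finite part of the family only.

\begin{proposition}[Causal approximation]\label{prop:causal}
Let $E$ have dimension $n\geq1$. To every finite sequence $H_0\leq\dots\leq H_T$ of $\kappa$-convex norms on $E$ one can assign a quadratic form $R_T=R(H_0,\dots,H_T)$, depending continuously on the norms, such that
\[
H_T^2\leq R_T\leq D^2H_T^2,\qquad R(H_0,\dots,H_{T-1})\leq R(H_0,\dots,H_T).
\]
Likewise, to every sequence $N_0\geq\dots\geq N_T$ of $\kappa$-smooth norms one can assign continuously a quadratic form $Q_T=Q(N_0,\dots,N_T)$ such that $N_T^2\leq Q_T\leq D^2N_T^2$ and $Q_T\leq Q(N_0,\dots,N_{T-1})$.
\end{proposition}

The forms come from a Gram--Schmidt procedure carried out in each norm. The errors caused by the motion of the Gram--Schmidt basis are summed with an inequality of Hardy type.

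\begin{lemma}\label{lem:hardy}
Let $0=\omega_{-1}<\omega_0\leq\dots\leq\omega_T$. Let $a_i$ and $m_i$, $0\leq i\leq T+1$, be real numbers with $a_{T+1}=0$ and $\omega_i(a_j-a_i)^2\leq m_j-m_i$ for $i<j$. Then, with $\bar a_i:=\max_{j\geq i}|a_j|$,
\[
\sum_{i=0}^T(\omega_i-\omega_{i-1})\,\bar a_i^2\leq16\,(m_{T+1}-m_0).
\]
\end{lemma}

\begin{pf}
For $k\in\mathbb Z$, let $i_k$ be the least $i$ with $\omega_i\geq4^k$, or $T+1$ if there is none. Put $d_k:=(m_{i_{k+1}}-m_{i_k})^{1/2}$, so that $\sum_kd_k^2=m_{T+1}-m_0$. For $i_k\leq i\leq i_{k+1}$ the hypothesis gives $|a_i-a_{i_{k+1}}|\leq2^{-k}d_k$. Since $a_{T+1}=0$, it follows that $\bar a_i\leq\sum_{l\geq k}2^{-l}d_l$ for $i\geq i_k$. The increments $\omega_i-\omega_{i-1}$ with $i_k\leq i<i_{k+1}$ add up to at most $4^{k+1}$. The sum to be estimated is therefore at most $4\sum_k(\sum_{l\geq k}2^{k-l}d_l)^2$. By Young's convolution inequality this is at most $16\sum_kd_k^2$.
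\end{pf}

\begin{pf}[Proof of Proposition \ref{prop:causal}]
Let $A_n:=16(104\kappa)^{n-1}$. By induction on $n$, we construct nonnegative quadratic forms $\Delta_i$, depending continuously on $H_0,\dots,H_i$ and on no later norm, with two properties for every $T$.
\begin{itemize}
\item[(U)] If $e_0,\dots,e_{T+1}\in E$ satisfy $e_{T+1}=0$ and $H_i(e_j-e_i)^2\leq m_j-m_i$ for $i<j$, then
$\sum_{i=0}^T\Delta_i(e_i)\leq A_n(m_{T+1}-m_0)$.
\item[(L)] $H_T(u)^2\leq5^{n-1}\sum_{i=0}^T\Delta_i(u)$ for all $u\in E$.
\end{itemize}
For $n=1$ take $\Delta_i:=H_i^2-H_{i-1}^2$, with $H_{-1}:=0$. Then (U) follows from Lemma \ref{lem:hardy} and (L) is an identity. Let $n\geq2$.

\emph{(i) Definition of the forms.}
Fix a nonzero linear functional $\xi$ on $E$, independent of the norms, and let $E':=\ker\xi$. Let $b_i$ minimize $H_i$ on the hyperplane $\{\xi=1\}$. The minimizer is unique by \eqref{eq:convex}, hence continuous in $H_i$. Put
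\[
\omega_i:=H_i(b_i)^2,\qquad\omega_{-1}:=0,\qquad\Pi_iu:=u-\xi(u)b_i\in E'.
\]
The numbers $\omega_i$ are nondecreasing, and minimality gives
\begin{equation}\label{eq:proj}
\omega_i\,\xi(u)^2\leq H_i(u)^2,\qquad H_i(\Pi_iu)\leq2H_i(u).
\end{equation}
For $i<j$, apply \eqref{eq:convex} to $H_i$ with $u=(b_j+b_i)/2$ and $v=(b_j-b_i)/2$. Since $H_i(u)^2\geq\omega_i$ and $H_i(b_j)^2\leq\omega_j$, we obtain
\begin{equation}\label{eq:drift}
H_i(b_j-b_i)^2\leq2\kappa\,(\omega_j-\omega_i).
\end{equation}
Let $\Delta_i'$ be the forms associated with the restrictions of the norms to $E'$, and define
\begin{equation}\label{eq:rec}
\Delta_i(u):=2\kappa A_{n-1}(\omega_i-\omega_{i-1})\,\xi(u)^2+\Delta_i'(\Pi_iu).
\end{equation}

\emph{(ii) Proof of (U).}
Write $m:=m_{T+1}-m_0$ and $a_i:=\xi(e_i)$. By \eqref{eq:proj}, Lemma \ref{lem:hardy} applies to the $a_i$. The first terms in \eqref{eq:rec} therefore contribute at most $32\kappa A_{n-1}m$.

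For the second terms, put $e_i':=\Pi_ie_i$ for $i\leq T$ and $e_{T+1}':=0$. For $i<j$,
\[
e_j'-e_i'=\Pi_i(e_j-e_i)-a_j(b_j-b_i),
\]
where the term containing $a_j$ is absent if $j=T+1$. With the same convention, \eqref{eq:proj} and \eqref{eq:drift} give
\[
H_i(e_j'-e_i')^2\leq8(m_j-m_i)+4\kappa\,a_j^2(\omega_j-\omega_i)\leq m_j'-m_i',
\]
where
\[
m_j':=8m_j+4\kappa\sum_{l=0}^{\min(j,T)}(\omega_l-\omega_{l-1})\,\bar a_l^2.
\]
By Lemma \ref{lem:hardy}, $m_{T+1}'-m_0'\leq(8+64\kappa)m\leq72\kappa m$. Property (U) on $E'$ bounds the second terms by $72\kappa A_{n-1}m$. The total is at most $104\kappa A_{n-1}m=A_nm$.

\emph{(iii) Proof of (L).}
Let $X,Y\geq0$ be given by $X^2=\sum_i\Delta_i'(\Pi_iu)$ and $Y^2=2\kappa A_{n-1}\omega_T\xi(u)^2$, so that $\sum_i\Delta_i(u)=X^2+Y^2$. By \eqref{eq:drift}, property (U) on $E'$ applies to $e_i=b_i-b_T$, with $m_i=2\kappa\omega_i$ and $m_{T+1}=m_T$. It gives $\sum_i\Delta_i'(b_i-b_T)\leq2\kappa A_{n-1}\omega_T$. Since $\Pi_Tu=\Pi_iu+\xi(u)(b_i-b_T)$, Minkowski's inequality yields
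\[
\Big(\sum_i\Delta_i'(\Pi_Tu)\Big)^{1/2}\leq X+Y.
\]
Using (L) on $E'$ and then the Cauchy--Schwarz inequality,
\[
H_T(u)\leq H_T(\Pi_Tu)+\sqrt{\omega_T}\,|\xi(u)|\leq5^{(n-2)/2}(X+2Y)\leq5^{(n-1)/2}\sqrt{X^2+Y^2}.
\]

\emph{(iv) Conclusion.}
Set $R_T:=5^{n-1}\sum_{i\leq T}\Delta_i$. These forms increase with $T$, and $R_T\geq H_T^2$ by (L). Apply (U) with $e_0=\dots=e_T=u$, $m_0=\dots=m_T=0$ and $m_{T+1}=H_T(u)^2$. This gives $R_T\leq16(520\kappa)^{n-1}H_T^2\leq D^2H_T^2$.

For decreasing $\kappa$-smooth norms, apply the result to $H_i=N_i^*$ on the dual space. Take for $Q_T$ the form whose matrix is $D^2$ times the inverse of the matrix of $R_T$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:upper}]
Let $D':=D$ in case (a) and $D':=D^2$ in case (b).

\emph{(i) Pullback to time zero.}
Let $\psi(t,y)$ be the solution with $\psi(0,y)=y$. By completeness, each $\psi(t,\cdot)$ is a diffeomorphism of $\M$. Write $\psi_y$ for its differential and define
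\[
N_t(y,v):=e^{\lambda t}F\big(\psi(t,y),\psi_y(t,y)v\big).
\]
We shall find a smooth function $Q(t,y,v)$, quadratic in $v$, such that
\begin{equation}\label{eq:goal}
N_t^2\leq Q\leq8D'^2N_t^2,\qquad \frac{\partial Q}{\partial t}\leq0\ \text{ whenever }\psi(t,y)\in\C.
\end{equation}
Then $W(t,\psi(t,y),\psi_y(t,y)v):=e^{-2\lambda t}Q(t,y,v)$ is a substitute with the stated distortion and regularity. Conditions \eqref{eq:goal} are preserved by a partition of unity in $y$. It suffices to construct $Q$ for $y$ in a relatively compact coordinate domain $O$.

\emph{(ii) Sampling.}
By uniform continuity on compact sets, there is a locally finite grid $(t_k)$ of $\T$, with $t_0=0$, such that $N_t\leq2^{1/4}N_{t'}$ over $O$ whenever $t,t'$ lie in the same closed grid interval. The index $k$ ranges over the nonnegative integers in case (a) and over $\mathbb Z$ in case (b).

Outside $\C$ the norms need not decrease, so we rescale them. Define continuous positive functions on $O$ by $\sigma_0:=1$ and
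\[
\frac{\sigma_{k+1}(y)}{\sigma_k(y)}:=\max\Big\{1,\ \max_{v\neq0}\frac{N_{t_{k+1}}(y,v)}{N_{t_k}(y,v)}\Big\}.
\]
The norms $\hat N_k:=N_{t_k}/\sigma_k$ are nonincreasing in $k$ for every $y$. Moreover, $\sigma_{k+1}(y)=\sigma_k(y)$ if $\psi(t_k,y)\in\C$.

\emph{(iii) Quadratic forms on the grid.}
For $k\geq0$, let $\hat Q_k:=Q(\hat N_0,\dots,\hat N_k)$ be given by Proposition \ref{prop:causal}. In case (b), for $k<0$, let $\hat Q_k:=D^2R(\hat N_{-1},\hat N_{-2},\dots,\hat N_k)$. Then $\hat Q_{-1}\geq D^2\hat N_0^2\geq\hat Q_0$, so the whole sequence is nonincreasing. Each $\hat Q_k$ involves finitely many norms and is therefore continuous in $y$.

The forms $Q_k:=\sigma_k^2\hat Q_k$ satisfy $N_{t_k}^2\leq Q_k\leq D'^2N_{t_k}^2$, and $Q_{k+1}\leq Q_k$ wherever $\psi(t_k,y)\in\C$.

\emph{(iv) Smoothing.}
Take a strictly decreasing sequence $c_k\in(1,2)$. Since $Q_k$ is continuous and positive definite, there is a quadratic form $\tilde Q_k$, smooth in $y\in O$, with $c_{k+1}Q_k\leq\tilde Q_k\leq c_kQ_k$. We still have $\tilde Q_{k+1}\leq\tilde Q_k$ wherever $\psi(t_k,y)\in\C$. For $t\in[t_{k-1},t_k]$ put
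\[
Q:=2\big((1-\beta_k(t))\,\tilde Q_k+\beta_k(t)\,\tilde Q_{k+1}\big),
\]
where $\beta_k$ is smooth and nondecreasing, equal to $0$ near $t_{k-1}$ and to $1$ near $t_k$. The function $Q$ is smooth. On this interval $N_{t_k}^2$ and $N_{t_{k+1}}^2$ are within a factor $2$ of $N_t^2$, which gives the bounds in \eqref{eq:goal}. If $\psi(t,y)\in\C$, then $\psi(t_k,y)\in\C$ by forward invariance, and so $\partial Q/\partial t\leq0$.
\end{pf}

\section{A system that needs its norm}\label{sec:lower}

Fix a norm $N$ on $\R^n$, $n\geq2$. Let $\Pj$ be the compact set of projections
\[
Pz=\ell(z)\,e,\qquad N(e)=N^*(\ell)=\ell(e)=1.
\]
They have operator norm one, so $\mu(P-I)\leq0$. The following elementary lemma says that they determine the norm.

\begin{lemma}\label{lem:rigid}
Let $w:\R^n\to\R$ be continuous, with $w(Pz)\leq w(z)$ for all $P\in\Pj$ and all $z$. Then $w(z)$ depends only on $N(z)$.
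\end{lemma}

\begin{pf}
Let $z,z'$ be linearly independent, with $N(z)=N(z')$. Put $d:=z'-z$ and $z_i:=z+(i/m)d$ for $0\leq i\leq m$. Choose $\ell_i$ with $N^*(\ell_i)=1$ and $\ell_i(z_i)=N(z_i)$, and let $P_i:=\ell_i(\cdot)z_i/N(z_i)\in\Pj$. Then
\[
P_m\cdots P_1z=\Big(\prod_{i=0}^{m-1}\frac{\ell_{i+1}(z_i)}{N(z_i)}\Big)z'.
\]
From $\ell_{i+1}(z_{i+1})\geq\ell_i(z_{i+1})$ we get
\[
0\leq N(z_i)-\ell_{i+1}(z_i)\leq(\ell_{i+1}-\ell_i)(d)/m.
\]
The right-hand sides add up to at most $2N(d)/m$, and $N$ is bounded away from zero on the segment $[z,z']$. The product thus tends to $1$ as $m\to\infty$, and $w(z')\leq w(z)$. Exchanging $z$ and $z'$ gives equality. The case $z'=-z$ follows by continuity.
\end{pf}

The system below acts in successive stages. Stage $k$ applies an approximate projection near one point $y_k$. Each of these points is a limit of later ones, at which all possible projections are tried.

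\medskip
\begin{pf}[Proof of Theorem \ref{thm:lower}]

\emph{(i) A tree of points.}
Choose integers $0\leq\pi(k)<k$ and projections $P_k\in\Pj$, $k\geq1$, such that
\begin{equation}\label{eq:dense}
\text{for all $j\geq0$ and $P\in\Pj$, there is a subsequence along which $\pi(k)=j$ and $P_k\to P$.}
\end{equation}
For instance, list infinitely often each pair formed by a nonnegative integer and an element of a countable dense subset of $\Pj$, and reset $\pi(k)$ to $0$ whenever $\pi(k)\geq k$.

Let $y_0:=0$. Choose recursively distinct points $y_k$, and closed $N$-balls $B_k$ centered at $y_k$ with radius in $(0,2^{-k-1}]$, such that
\begin{equation}\label{eq:tree}
N(y_k-y_{\pi(k)})\leq2^{-k-1},\qquad y_k\notin B_i\ \text{ for }\pi(k)<i<k,\qquad y_i\notin B_k\ \text{ for }i<k.
\end{equation}
The second condition can be met because, by the third, $y_{\pi(k)}$ lies outside the finitely many closed balls concerned. Note that $N(y_k)\leq1/2$.

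\emph{(ii) The vector field.}
Let $\theta_k:\R^n\to[0,1]$ be smooth, supported in $B_k$, equal to $1$ near $y_k$, and such that
\begin{equation}\label{eq:cut}
N(y-y_k)\,N^*(d\theta_k(y))\leq2^{-k-1}.
\end{equation}
One can take $\theta_k(y)=\zeta(\eta\log(|y-y_k|_2/r))$ with $\eta,r>0$ small, where $\zeta:\R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Define
\[
g_k(y):=\theta_k(y)\,(P_k-I)(y-y_k).
\]
By \eqref{eq:cut}, the Jacobian of $g_k$ differs from $\theta_k(P_k-I)$ by at most $2^{-k}$ in operator norm. Hence
\begin{equation}\label{eq:gk}
N(g_k)\leq2^{-k},\qquad\Big\|\frac{\partial g_k}{\partial y}\Big\|\leq3,\qquad\mu\Big(\frac{\partial g_k}{\partial y}\Big)\leq2^{-k}.
\end{equation}
Let $\chi_k$ be the indicator of $[k^2+1,k^2+k+1]$ convolved with a fixed mollifier supported in $[-\frac12,\frac12]$. Then $0\leq\chi_k\leq1$, $\int\chi_k=k$, the derivatives $\dot\chi_k$ are uniformly bounded, and $\chi_k$ is supported in $[k^2+\frac12,(k+1)^2-\frac12]$. Put
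\[
G(t,y):=\sum_{k\geq1}\chi_k(|t|)g_k(y),\qquad\varepsilon(t):=\sum_{k\geq1}2^{-k}\chi_k(|t|),\qquad a(t):=\exp\Big(-\lambda t-\int_0^t\varepsilon\Big),
\]
and note that $\int_0^\infty\varepsilon=2$. The system is
\begin{equation}\label{eq:example}
\dot x=f(t,x):=-(\lambda+\varepsilon(t))\,x+a(t)\,G\big(t,x/a(t)\big).
\end{equation}
By \eqref{eq:gk}, $f\in\Sy(N,\lambda)$. Also $f(t,0)=0$.

In the variable $y=x/a(t)$ the system reads $\dot y=G(t,y)$. If $W$ is a substitute with distortion $\Lambda$, the function
\[
q(t,y,z):=e^{2\lambda t}\,W(t,a(t)y,a(t)z)=e^{-2\int_0^t\varepsilon}\,W(t,a(t)y,z)
\]
is nonincreasing along the solutions $(y,z)$ of $\dot y=G$ and its variational equation.

\emph{(iii) Forward time.}
For $t\geq(j+1)^2$, the field $G(t,\cdot)$ vanishes near $y_j$, by \eqref{eq:tree}. Hence $q(t,y_j,\cdot)$ decreases, as $t\to\infty$, to a quadratic form $q_j$ with
\[
e^{-4}N^2\leq q_j\leq e^{-4}\Lambda^2N^2.
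\]
Let $w:=\inf_jq_j$. This function is homogeneous of degree two. It is continuous because the $q_j$ are uniformly Lipschitz on bounded sets.

Fix $j$ and $t\geq(j+1)^2$, and let $k$ satisfy $\pi(k)=j$ and $k^2\geq t$. By \eqref{eq:tree}, $y_k$ is a constant solution on $[t,\infty)$, and the Jacobian along it is $\chi_k(\cdot)(P_k-I)$. The transition matrix from time $t$ to any time after stage $k$ is
\[
\Phi_k:=e^{k(P_k-I)}=P_k+e^{-k}(I-P_k).
\]
Therefore
\[
w(\Phi_kz)\leq q_k(\Phi_kz)\leq q(t,y_k,z).
\]
Given $P\in\Pj$, let $k\to\infty$ along the subsequence in \eqref{eq:dense}. Then $\Phi_k\to P$ and $y_k\to y_j$. Continuity of $W$ in the state gives $w(Pz)\leq q(t,y_j,z)$. Letting $t\to\infty$ and taking the infimum over $j$, we get $w(Pz)\leq w(z)$.

By Lemma \ref{lem:rigid} and homogeneity, $w=cN^2$ with $c\geq e^{-4}$. The parallelogram law for the forms $q_j$ now yields
\[
w(u+v)+w(u-v)\leq\inf_j\big(2q_j(u)+2q_j(v)\big)\leq2w(u)+2e^{-4}\Lambda^2N(v)^2.
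\]
Dividing by $c$ proves (a). The argument has used $W$ only for $t\geq1$ and $N(x)\leq1$.

\emph{(iv) Backward time.}
As $t\to-\infty$, the forms $q(t,y_j,\cdot)$ eventually increase to limits $q_j^-$ with $e^4N^2\leq q_j^-\leq e^4\Lambda^2N^2$. Let $w^-:=\sup_jq_j^-$. If $\pi(k)=j$ and $-k^2\leq t\leq-(j+1)^2$, then $y_k$ is a constant solution on $(-\infty,t]$, with total transition matrix $\Phi_k$. Thus
\[
q(t,y_k,\Phi_kz)\leq q_k^-(z)\leq w^-(z).
\]
Let $k\to\infty$ as before, then let $t\to-\infty$, and take the supremum over $j$. This gives $w^-(Pz)\leq w^-(z)$. Hence $w^-=cN^2$ with $c\leq e^4\Lambda^2$, and
\[
w^-(u+v)+w^-(u-v)\geq\sup_j\big(2q_j^-(u)+2q_j^-(v)\big)\geq2w^-(u)+2e^4N(v)^2.
\]
Dividing by $c$ proves (b).

\emph{(v) Time-invariant metrics.}
Suppose that $W$ does not depend on $t$. Across stage $k$ we have $q((k+1)^2,y_k,\Phi_kz)\leq q(k^2,y_k,z)$. Let $k\to\infty$ with $\pi(k)=0$ and $P_k\to P$. Since $y_k\to0$ and $a(t)\leq1$ for $t\geq0$, we get $W(0,Pz)\leq W(0,z)$. By Lemma \ref{lem:rigid}, $N^2$ is a multiple of the quadratic form $W(0,\cdot)$. This proves (c).
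\end{pf}

\section{Comparison with earlier results}\label{sec:lit}

\subsection{Converse theorems and quadratic certificates}

The converse theorems of \cite{LS,AJP,WD} build a certificate from the linearized flow of an exponentially stable system, in the spirit of Remark \ref{rem:loss}. Theorem \ref{thm:lower} shows that no general construction of continuous, uniformly bounded and uniformly positive definite metrics can keep the rate. Theorem \ref{thm:upper} gives a condition under which the rate can be kept, with a distortion that depends on $n$ and $\kappa$ only. For a single constant matrix, the gap between quadratic bounds and transient peaks is a quantitative question, studied in \cite{Peak}.

Nonexistence results for quadratic certificates are classical when one form must serve a whole family of systems. See \cite{DM} for switched systems and \cite{OT} for consensus. Closest to the present work is the example of Bochi and Garibaldi \cite[Appendix B.2]{BG}, a linear cocycle that has an extremal Finsler norm and no extremal Riemannian norm. Extremal there means that the optimal growth rate is attained, which corresponds to keeping the rate here. All these results exclude metrics with no explicit dependence on time, and Theorem \ref{thm:main}(c) is of the same kind. Parts (a) and (b) allow an arbitrary dependence on time, adapted to one given system, and they decide the question for every norm. To our knowledge, both directions of (a) and (b) are new.

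\subsection{Ellipsoidal approximation}

Proposition \ref{prop:causal} concerns the task studied by Makarychev, Manoj and Ovsiankin \cite{MMO}: to follow a growing symmetric convex body by growing ellipsoids, without knowledge of the future. For polytopes they achieve a factor $O(\sqrt{n\log(R/r+1)})$, where $r$ and $R$ are inner and outer radii. The ratio $R/r$ is typically unbounded along a solution of infinite length. Proposition \ref{prop:causal} removes the dependence on this ratio for uniformly smooth bodies, at the price of a constant exponential in $n$.

The constants in \eqref{eq:smooth} and \eqref{eq:convex} come from Banach space theory \cite{BCL} and were used in Finsler geometry by Ohta \cite{Ohta}. Theorem \ref{thm:main}(b) recalls Kwapie\'n's theorem \cite{Kw} that a space of type $2$ and cotype $2$ is isomorphic to a Hilbert space. There the uniformity is with respect to dimension. Here it is with respect to the length of the time interval.

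\section{Time-invariant systems}\label{sec:aut}

At rate $\lambda=0$, the explicit time dependence of \eqref{eq:example} can be replaced by one more state variable, which acts as a slowing clock.

\begin{theorem}\label{thm:aut}
Let $N$ be a norm on $\R^n$, $n\geq2$. There are $c>0$ and a smooth autonomous system on $\R\times\R^n$, with state $(s,x)$, for which $\C:=[0,1]\times\{N(x)\leq1\}$ is forward invariant and the following hold on $\C$.
\begin{itemize}
\item[(a)] The system contracts at rate $0$ both the constant norm $c|\delta s|+N(\delta x)$ and the Finsler structure $F$ given by $F^2=e^{cs}(\delta s^2+N(\delta x)^2)$.
\item[(b)] It has a Riemannian substitute on $\R_{\geq0}$ if and only if $N^2$ has a Lipschitz gradient.
\item[(c)] If $V(s,x,\delta s,\delta x)$ is continuous and nonincreasing along the variational system, then $V(0,0,0,\delta x)$ depends only on $N(\delta x)$.
\end{itemize}
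\end{theorem}

The two structures in (a) are uniformly equivalent on $\C$, so (b) may refer to either of them.

\medskip
\begin{pf}
\emph{(i) The clock.}
Take $f$ from \eqref{eq:example} with $\lambda=0$, and put $K(s,x):=s^{-2}f(1/s,x)$ for $s>0$. We have
\[
\frac{\partial f}{\partial t}=-\dot\varepsilon x-\varepsilon aG+a\frac{\partial G}{\partial t}+\varepsilon\frac{\partial G}{\partial y}x.
\]
By \eqref{eq:gk}, both $f$ and $\partial f/\partial t$ are $O(2^{-k})$ for $t\in[k^2,(k+1)^2]$ and $N(x)\leq1$. Since $(k+1)^82^{-k}$ is bounded, there is $c>0$ with
\[
N(K+\partial K/\partial s)\leq c\qquad\text{for }0<s\leq1,\ N(x)\leq1.
\]
Let $\zeta_k$ be a smooth nondecreasing step from $0$ to $1$ whose derivative is supported in the interval $\{s>0:|1/s-(k+1)^2|<\frac12\}$. The field $K$ vanishes on this interval. The functions $\zeta_k$ and $\zeta_kK$, extended by zero to $s\leq0$, are smooth on $\R\times\R^n$. Choose $\gamma_k>0$ so small that $\sum\gamma_k\zeta_k$ and $\sum\gamma_k\zeta_kK$ converge with all derivatives on compact sets. With $h(s):=e^s\sum_k\gamma_k\zeta_k(s)$, the system
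\begin{equation}\label{eq:aut}
\dot s=-h(s),\qquad\dot x=h(s)K(s,x)
\end{equation}
is smooth and vanishes for $s\leq0$. For $s>0$ we have $h'\geq h>0$, and $h'=h$ wherever $K\neq0$.

If $s(0)>0$, then $\tau:=1/s$ increases to infinity and $dx/d\tau=f(\tau,x)$. Since $f$ does not expand $N$ and $f(\tau,0)=0$, the set $\C$ is forward invariant.

\emph{(ii) Proof of (a).}
For $s>0$ we have $\partial(hK)/\partial s=h(K+\partial K/\partial s)$ and $\mu(\partial K/\partial x)\leq0$. At $s=0$ the whole Jacobian vanishes. In terms of right derivatives,
\[
\frac{d}{dt}|\delta s|\leq-h|\delta s|,\qquad\frac{d}{dt}N(\delta x)\leq c\,h|\delta s|.
\]
Hence $c|\delta s|+N(\delta x)$ is nonincreasing. The derivative of $\delta s^2+N(\delta x)^2$ is at most $ch\,(\delta s^2+N(\delta x)^2)$, and this is compensated by the factor $e^{cs}$.

\emph{(iii) Proof of (b).}
If $N$ is $\kappa$-smooth, so is $F$, and Theorem \ref{thm:upper} applies by Remark \ref{rem:compact}. Conversely, restrict a substitute to the solutions with $s(0)=1$ and $\delta s=0$, and use $\tau$ as time. After scaling, this is a substitute for \eqref{eq:example} on $\tau\geq1$, $N(x)\leq1$. Step (iii) of the proof of Theorem \ref{thm:lower} then gives \eqref{eq:smooth}.

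\emph{(iv) Proof of (c).}
Follow the solution $(s,x)=(1/\tau,a(\tau)y_k)$ across stage $k$, with $\delta s=0$. The displacement $\delta x$ is multiplied by $e^{-k2^{-k}}\Phi_k$. Let $k\to\infty$ with $\pi(k)=0$ and $P_k\to P$. Both endpoints tend to $(0,0)$, so $V(0,0,0,Pz)\leq V(0,0,0,z)$. Lemma \ref{lem:rigid} concludes.
\end{pf}

Item (c) says that no norm can be left out of a complete theory of nonexpansive autonomous systems. Two cases in $\R^3$ mark the limits of the incremental stability statement in \cite[Theorem 1]{FS}.

\begin{example}
Let $N$ be the $\ell^p$ norm on $\R^2$, with $1<p<2$. Then $V=F^2$ is $C^1$ and $F$ is strictly convex, so \cite[Theorem 1]{FS} proves that \eqref{eq:aut} is incrementally stable on $\C$. No continuous quadratic function with uniform bounds is nonincreasing along the same system, even if it depends on time. This remains true for $p$ arbitrarily close to $2$.
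\end{example}

\begin{example}
Let $N$ be the $\ell^1$ norm on $\R^2$. After rescaling $s$, the system \eqref{eq:aut} does not expand the $\ell^1$ distance on a compact convex subset of $\R^3$. It has no Riemannian substitute. Nor does it have any time-invariant $C^1$ Finsler-Lyapunov function that is positive for nonzero displacements and nonincreasing on $\C$. Indeed, (c) would give $V(0,0,0,z)=\varphi(|z|_1)$ with $\varphi$ nonconstant and $C^1$. At a radius $r>0$ with $\varphi'(r)\neq0$, the $\ell^1$ norm would then be differentiable on the whole sphere of radius $r$. Some nonsmooth relaxation, such as \cite[Remark 2]{FS}, is therefore unavoidable for time-invariant certificates.
\end{example}

\section{Horizontal contraction and consensus}\label{sec:hor}

In \cite[Example 5]{FS}, consensus is analyzed with the seminorm $N(\delta x)=\max_i\delta x_i-\min_i\delta x_i$. It is nonincreasing whenever the Jacobian has nonnegative off-diagonal entries and zero row sums. The construction of Section \ref{sec:lower} can be carried out within this class.

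\begin{proposition}\label{prop:cons}
For every $m\geq3$ there is a smooth system $\dot x=f(t,x)$ on $\R^m$, with $f(t,0)=0$, whose Jacobian is bounded, has nonnegative off-diagonal entries and has zero row sums, and which has the following property. No continuous function $W(t,x,\delta x)$, quadratic in $\delta x$ and satisfying $N^2\leq W\leq\Lambda^2N^2$ for some $\Lambda$, is nonincreasing along its variational system on $t\geq0$.
\end{proposition}

\begin{pf}
Let $Z:=I-\one\one^T/m$. On the range $E$ of $Z$, which has dimension at least two, $N$ is a polyhedral norm. Take $P_k$, $y_k$, $\theta_k$, $g_k$, $\chi_k$ and $\varepsilon$ from the proof of Theorem \ref{thm:lower} for $(E,N)$.

Write $P_k=\ell(\cdot)e$. The unit ball of $N^*$ is the convex hull of the functionals $z\mapsto z_i-z_j$, so $\ell(z)=(\alpha-\beta)^Tz$ for probability vectors $\alpha,\beta$. The vector $\hat e:=e-(\min_ie_i)\one$ has entries in $[0,1]$. Hence $S_k:=\hat e\alpha^T+(\one-\hat e)\beta^T$ is a stochastic matrix, and $ZS_k=P_k$ on $E$. Put
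\[
\hat g_k(x):=\theta_k(Zx)\,(S_k-I)(Zx-y_k),
\]
so that $Z\hat g_k(x)=g_k(Zx)$. The entries of $(S_k-I)z$ are at most $N(z)$ in modulus, and the columns of $Z$ have $N$-norm one. By \eqref{eq:cut}, the Jacobian of $\hat g_k$ differs from $\theta_k(S_k-I)$ by at most $2^{-k-1}$ in each entry. Define
\[
f(t,x):=-m\,\varepsilon(t)Zx+a(t)\sum_k\chi_k(|t|)\,\hat g_k\big(x/a(t)\big),\qquad a(t):=e^{-m\int_0^t\varepsilon}.
\]
The first term adds $\varepsilon(t)$ to every off-diagonal entry of the Jacobian, which makes these entries nonnegative. The row sums vanish because $f$ depends on $x$ only through $Zx$.

The projection $Zx$ obeys \eqref{eq:example} with $\lambda=0$ and with $m\varepsilon$ in place of $\varepsilon$. On the time intervals used in step (iii) of the proof of Theorem \ref{thm:lower}, the curves $a(t)y_k$ are also solutions of the present system. A function $W$ as in the statement is nonnegative and vanishes at $\delta x=\one$, so it depends on $\delta x$ only through $Z\delta x$. That step therefore applies, with $e^{-4m}$ in place of $e^{-4}$. It shows that $N$ is $\Lambda^2$-smooth on $E$, which is impossible for a polyhedral norm.
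\end{pf}

\section{Conclusions}

Contraction in a norm can always be rewritten as time-varying Riemannian contraction, at the same rate and with uniform bounds, exactly when the norm satisfies a second-order condition. For smooth systems with bounded Jacobian, an unbounded future calls for a Lipschitz gradient of the squared norm, and the whole time axis calls for strong convexity as well. The smooth, strongly convex structures of classical Finsler geometry can be replaced on compact sets. The $C^1$ structures admitted by Forni and Sepulchre cannot be replaced in general, and neither can the polyhedral norms used for networks.

Two questions remain open here. In dimension $n\geq3$, the worst distortion on $t\geq0$ is only located between $\sqrt\kappa$ and a dimensional constant times $\kappa^{(n-1)/2}$. Also, the counterexamples rely on smooth cutoffs, and we do not know whether an analytic or polynomial autonomous system can show the same obstruction.

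\end{document}
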